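# Can conjugate-gradient-based Adam be distinguished from AMSGrad?

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjugate-gradient-based Adam (CoBA) adds to AMSGrad a conjugate gradient term damped by $M/t^a$. We ask whether this term can be detected in an infinitely long training run with smooth gradient noise. For any optimizer fed with the damped directions, the law of the run is either absolutely continuous or singular with respect to that of the unmodified optimizer. The critical exponent is $a=1/2$ for the Fletcher–Reeves and Polak–Ribière–Polyak formulae, $a=1$ for Hestenes–Stiefel and Dai–Yuan, and $a=3$ for Hager–Zhang. For the original CoBA, we determine when an AMSGrad run can follow it forever to within a vanishing fraction of one step. The corresponding exponents are $1/2$, $1$, and $2$. Neither convexity nor boundedness of the conjugate gradient parameter is assumed.

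## 1 Introduction

Deep neural networks are commonly trained by adaptive stochastic methods such as Adam [2] and its variant AMSGrad [3, 4]. A new optimizer is usually supported by a convergence bound and by training curves drawn against those of these baselines. Such a comparison presupposes that the two optimizers produce statistically different runs.

Nonlinear conjugate gradient (CG) methods [5] combine the current gradient with the previous search direction. The classical weights $\gamma_t$ are those of Fletcher–Reeves (FR), Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), Dai–Yuan (DY), and Hager–Zhang (HZ). Kobayashi and Iiduka [1] inserted such directions into AMSGrad, multiplying $\gamma_t$ by $M/t^a$ with $a>1$. They gave a regret bound for convex losses and bounded $\gamma_t$, and they reported faster training. Nonconvex analyses of related methods were given in [6, 7] for bounded coefficients, and by Tian et al. [8] in terms of $\sum_t\alpha_t|\gamma_t|/t^a$. Tian et al. also remarked that a small $M$ makes the CoBA direction nearly equal to the stochastic gradient.

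These results are upper bounds, and they do not say whether the methods behave differently from their baselines. Nor does the smallness of $M$ settle the matter. The parameter $\gamma_t$ can have infinite mean, and on a nonconvex problem a tiny perturbation can send a run to another minimum.

Here we compare the laws of entire runs. Theorem 3.1 gives the exact exponent at which the CG term stops being detectable with certainty, together with the order in $M$ of the distance between the two laws. It holds for every base optimizer and every problem satisfying our noise assumption. Theorem 3.2 treats the original CoBA, whose two moment estimates use different vectors. It shows that, for FR, PRP, HS, and DY and all $a>1$, a CoBA run is shadowed by an AMSGrad run. Almost sure asymptotic results, including lower bounds, therefore pass from AMSGrad to CoBA.

The probabilistic framework is classical. Dichotomies of this kind go back to Kakutani [9] and to Kabanov, Liptser, and Shiryaev [10], and sequential Hellinger bounds appear in [11, 12]. Steering one process toward another by an absolutely continuous change of noise is the method of generalized couplings [13, 14]. Our contributions are the sharp one-step estimates for the CG formulae and a coupling that preserves the running maximum in AMSGrad exactly.

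Section 2 fixes the setting, and Section 3 states the theorems. Section 4 draws consequences for comparisons of optimizers, and Section 5 concludes. The proofs are in the appendices.

## 2 Mathematical Preliminaries

We work in $\mathbb R^N$ with $N\ge3$ and the Euclidean norm $\|\cdot\|$. Squares, roots, quotients, and maxima of vectors are element-wise. For finite measures, let
$$h(\mu,\nu):=\frac12\int\big(\sqrt{d\mu}-\sqrt{d\nu}\big)^2$$
be the squared Hellinger distance. It is jointly convex, it does not increase under measurable maps, and $\sqrt h$ is a metric. For probability measures, $h\le \mathrm{TV}\le\sqrt{2h}$, where TV is the total variation distance. We write $\Phi_\#\mu$ for the image of $\mu$ under $\Phi$.

Let $\mathcal F\subset\mathbb R^N$ be the feasible set, and let $\mathcal G_t$ be the history up to step $t$. Given $\mathcal G_{t-1}$, the stochastic gradient $g_t$ at $x_t\in\mathcal F$ has density $p_{x_t}$. We take $p_x(g)$ to be jointly measurable, positive, and $C^1$ in $g$. We use the following conditions, with a constant $K$.

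**(A1)** $p_x(g)\le Ke^{-\|g\|^2/K}$ and $\|\nabla_g\log p_x(g)\|\le K(1+\|g\|)$ for all $x,g$.

**(A2)** $h(p_x,p_{x'})\le K\|x-x'\|^2$ for all $x,x'$.

For example, add independent nondegenerate Gaussian noise to a uniformly bounded minibatch gradient. Then (A1) holds. If the minibatch gradients are uniformly Lipschitz in $x$, then (A2) also holds, by the convexity of $h$.

### 2.1 Stochastic optimization methods

An *optimizer* consists of a point $x_1$ and measurable rules that compute $x_{t+1}\in\mathcal F$ from inputs $U_1,\dots,U_t\in\mathbb R^N$. We write $\mathsf P$ for the law of the input sequence in the ordinary run, where $U_t=g_t$. The inputs determine all the iterates and internal states.

AMSGrad is the optimizer given by $m_0=v_0=\hat v_0=0$ and
$$
\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})U_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)U_t^2,\\
\hat v_t&=\max\{\hat v_{t-1},v_t\}, & x_{t+1}&=\Pi_t\Big(x_t-\frac{\alpha_tm_t}{\sqrt{\hat v_t}+\epsilon}\Big).
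\end{aligned}\tag{1}
$$
Here $\beta_2\in(0,1)$, $\epsilon>0$, and $\Pi_t$ is the projection onto $\mathcal F$ in the metric $\operatorname{diag}(\sqrt{\hat v_t})$. When $\mathcal F$ is a product of closed intervals, $\Pi_t$ clips each coordinate.

### 2.2 Damped conjugate gradient directions

Let $M\in(0,1]$, $a>0$, and $\delta_t:=M/t^a$. Put $e_1:=0$ and
$$d_t:=g_t-e_t,\qquad e_t:=\delta_t\gamma_td_{t-1}\quad(t\ge2).\tag{2}$$
With $y_t:=g_t-g_{t-1}$ and $\lambda>1/4$, the parameters are
$$
\gamma_t^{\rm FR}=\frac{\|g_t\|^2}{\|g_{t-1}\|^2},\quad
\gamma_t^{\rm PRP}=\frac{\langle g_t,y_t\rangle}{\|g_{t-1}\|^2},\quad
\gamma_t^{\rm HS}=\frac{\langle g_t,y_t\rangle}{\langle d_{t-1},y_t\rangle},\quad
\gamma_t^{\rm DY}=\frac{\|g_t\|^2}{\langle d_{t-1},y_t\rangle},
$$
$$
\gamma_t^{\rm HZ}=\gamma_t^{\rm HS}-\lambda\frac{\|y_t\|^2\langle g_t,d_{t-1}\rangle}{\langle d_{t-1},y_t\rangle^2}.
$$
To show the role of the sign in (2), we also consider $-\gamma_t^{\rm DY}$, denoted $-$DY. The vectors $d_t$ and $g_t$ have the same component orthogonal to $d_{t-1}$. By induction, all directions and denominators are therefore almost surely nonzero.

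For a given optimizer, let $\mathsf Q$ be the law of the input sequence when it is run with $U_t=d_t$. For AMSGrad, both moments are then computed from $d_t$. This is the design used in [7, 8], and it is the recursion expanded in the proof of [1, Lemma A.2].

*CoBA* will mean Algorithm 1 of [1], which is (1) with $d_t$ in the update of $m_t$ and $g_t$ in the update of $v_t$.

## 3 Main results

Define $\varphi$, $a_*$, and $a_\dagger$ as follows.

| Formula | $\varphi(\delta)$ | $a_*$ | $a_\dagger$ |
|---|---|---|---|
| FR, PRP | $\delta^2$ | $1/2$ | $1/2$ |
| HS, DY | $\delta/\sqrt{\log(e/\delta)}$ | $1$ | $1$ |
| $-$DY | $\delta^{1/2}$ | $2$ | $1$ |
| HZ | $\delta^{1/3}$ | $3$ | $2$ |

Thus $\sum_t\varphi(\delta_t)<\infty$ exactly when $a>a_*$. The first theorem is proved in Appendix A.

**Theorem 3.1.** *Suppose that (A1) holds, and consider any optimizer.*

*(i) If $a>a_*$, then $\mathsf Q\ll\mathsf P$. Moreover, there are $c,C,M_0>0$, depending only on $N,K,a,\lambda$, such that*
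$$c\,\varphi(M)\le h(\mathsf P,\mathsf Q)\le C\varphi(M)\qquad(0<M\le M_0).$$

*(ii) If $a\le a_*$, then $\mathsf Q$ and $\mathsf P$ are mutually singular.*

In (ii) the observer sees the inputs. For AMSGrad, these can be read off from the momentum vectors.

The exponents come from the map $g_t\mapsto d_t$, which acts on each line parallel to $d_{t-1}$ as a rational function. A pole of order $j$ ordinarily distorts the density on a slab of width $\delta^{1/(j+1)}$. This accounts for $-$DY and HZ. For HS and DY, however, the singular part is essentially Boole's map $s\mapsto s-k/s$ with $k>0$, which preserves Lebesgue measure [15]. The leading distortion cancels, and the threshold falls from $2$ to $1$.

The second theorem concerns CoBA itself and is proved in Appendix B. Here $\mathsf P$ refers to AMSGrad with the same parameters and initial point.

**Theorem 3.2.** *Suppose that (A1) and (A2) hold and that $\mathcal F$ is a product of closed intervals, possibly $\mathbb R^N$. Let $\alpha_t=\alpha/t^b$ with $\alpha>0$ and $b\in[0,1)$, and let $(\beta_{1t})\subset[0,1)$ be nonincreasing. Let $(x_t)$ be generated by CoBA.*

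*(i) If $a>a_\dagger$, there is an adapted input sequence with law $\mathsf P'\ll\mathsf P$ whose AMSGrad iterates $(x_t')$ satisfy*
$$\|x_t-x_t'\|=o(\alpha_t)\quad\text{almost surely}.$$
*As $M\to0$, we have $\mathrm{TV}(\mathsf P',\mathsf P)\to0$ and $\sup_t\|x_t-x_t'\|/\alpha_t\to0$ in probability. Both limits are uniform over problems with the same $N$ and $K$.*

*(ii) For HS, $\pm$DY, and HZ with $a\le a_\dagger$ and $\mathcal F=\mathbb R^N$, almost surely $\sup_t\|x_t-x_t'\|/\alpha_t=\infty$ for every AMSGrad trajectory $(x_t')$, whatever its inputs.*

*(iii) For FR and PRP with $a\le1/2$, there are a problem and parameters satisfying the hypotheses for which the first assertion of (i) fails.*

## 4 Consequences for comparisons of optimizers

**Corollary 4.1.** *In the setting of Theorem 3.1(i), every almost sure property and every rate of convergence in probability of the ordinary run also holds with CG inputs. As $M\to0$, the number of independent infinite runs needed to test $\mathsf P$ against $\mathsf Q$, with error probabilities summing to at most $1/2$, is $\Theta(1/\varphi(M))$.*

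*Proof.* If $\mathsf P(A_n)\to0$, then $\mathsf Q(A_n)\to0$, by absolute continuity. The second assertion follows from $1-h(\mathsf P^{\otimes n},\mathsf Q^{\otimes n})=(1-h(\mathsf P,\mathsf Q))^n$ and $h\le\mathrm{TV}\le\sqrt{2h}$. ∎

**Corollary 4.2.** *In the setting of Theorem 3.2(i), CoBA has every almost sure property of the AMSGrad iterates that is stable under perturbations of size $o(\alpha_t)$. Moreover, for each $\varepsilon>0$ and all sufficiently small $M$, CoBA can be coupled with an ordinary AMSGrad run $(x_t^\circ)$ so that*
$$\Pr\big(\|x_t-x_t^\circ\|\le\varepsilon\alpha_t\text{ for all }t\big)\ge1-\varepsilon .$$

*Proof.* The first assertion follows from $\mathsf P'\ll\mathsf P$. For the second, couple $\mathsf P'$ and $\mathsf P$ maximally. ∎

For instance, if AMSGrad almost surely converges to a local minimizer, so does CoBA. If the objective $f$ is Lipschitz and $\alpha_t=\alpha/\sqrt t$, then $\sum_{t\le T}|f(x_t)-f(x_t')|=o(\sqrt T)$. Hence almost sure upper and lower bounds of order $\sqrt T$ on the cumulative excess loss carry over with the same leading constants.

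The experiments in [1] use $a$ slightly above $1$. At that exponent, four of the five formulae fall under Theorem 3.2(i). The exception is HZ, which falls under (ii) in the unconstrained case.

## 5 Conclusion and Future Work

We found the damping exponents at which a CG term ceases to be detectable in a training run, and those at which AMSGrad can shadow CoBA. Under our assumptions, with FR, PRP, HS, or DY and $a>1$, CoBA inherits the almost sure asymptotic behavior of AMSGrad up to $o(\alpha_t)$.

Our constants depend on the dimension and on the smoothness of the noise, and plain minibatch sampling from a finite dataset does not satisfy (A1). The results therefore make no numerical prediction about the experiments in [1]. Finding the dependence on $N$, and extending Theorem 3.2 to discrete noise and general convex constraints, remain open.

## Appendix A: Proof of Theorem 3.1

The constants $c,C>0$ may change from line to line. In this appendix they depend only on $N,K,a,\lambda$. We begin with a version of the results in [10–12], and include a proof for completeness.

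**Lemma A.1.** *Feed an optimizer with an adapted sequence $(U_t)$ having conditional densities $q_t$ given $\mathcal G_{t-1}$. Let $x_t$ be its iterates, and let $h_t:=h(q_t,p_{x_t})$. If $\sum_t\mathbb Eh_t<\infty$, then the law $\mathsf U$ of $(U_t)$ satisfies $\mathsf U\ll\mathsf P$ and $h(\mathsf U,\mathsf P)\le C\sum_t\mathbb Eh_t$.*

*Proof.* Put $r_t:=\sqrt{p_{x_t}(U_t)/q_t(U_t)}\in(0,\infty)$. Conditionally on $\mathcal G_{t-1}$, we have $\mathbb Er_t=1-h_t$ and $\mathbb Er_t^2\le1$, and hence $\mathbb E(r_t-1)^2\le2h_t$. By supermartingale convergence, $L_n:=\prod_{t>n}r_t^2$ exists and $\mathbb EL_n\le1$.

Let $\omega(x):=2x^2/(1+x^2)=1+\tanh\log x$, so that $\omega(x)\le x$ and $0\le x\omega'(x)\le1$. Taylor's formula for $r\ge1/2$, and boundedness for $r<1/2$, give
$$\omega(xr)\ge\omega(x)+x\omega'(x)(r-1)-C(r-1)^2$$
uniformly in $x$. Applying this to the partial products and passing to the limit, we obtain
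$$\mathbb E\sqrt{L_n}\ge\mathbb E\,\omega(\sqrt{L_n})\ge1-C\sum_{t>n}\mathbb Eh_t .$$
Consequently, $\Pr(L_0>0)=\Pr(L_n>0)\ge(\mathbb E\sqrt{L_n})^2\to1$.

If $A$ depends on finitely many inputs, integrating backward in time and using Fatou's lemma gives $\mathbb E[L_0\mathbf 1_A(U)]\le\mathsf P(A)$. The monotone class theorem extends this to all measurable $A$. Since $L_0>0$, it follows that $\mathsf U\ll\mathsf P$. It also follows that $1-h(\mathsf U,\mathsf P)\ge\mathbb E\sqrt{\mathbb E[L_0\mid U]}\ge\mathbb E\sqrt{L_0}$. ∎

Next, we estimate the effect of a rational map in one dimension.

**Lemma A.2.** *Let $\rho=\psi^2$, where $\psi>0$ is $C^1$ and $\psi(\tau)+|\psi'(\tau)|\le e^{-c\tau^2}$. Write $\Delta(\Phi):=h(\Phi_\#\rho,\rho)$ and $s:=\tau-\tau_0$, where $\tau_0\in\mathbb R$.*

*(i) If $\Phi$ is $C^1$ and $|\Phi(\tau)-\tau|+|\Phi'(\tau)-1|\le\xi(1+|\tau|)^2$, then $\Delta(\Phi)\le C\xi^2$.*

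*(ii) If $\Phi(\tau)=\tau+k_1/s+k_2/s^2$, then $\Delta(\Phi)\le C(|k_1|^{1/2}+|k_2|^{1/3})$.*

*(iii) If $\Phi(\tau)=\tau-k/s$ with $k>0$, then $\Delta(\Phi)\le Ck$. If also $k\le1\le R$, then*
$$\Delta(\Phi)\le\frac{Ck}R+\frac{Ck^{3/2}}{\min_{|s|\le R}\rho}.$$

*Proof.* Since $\Delta\le C$, it suffices to treat small coefficients in (i) and (ii), and $k\le1$ in (iii).

Suppose that $\Phi$ is injective with $\Phi'>0$ on an open set $J$. The Hellinger affinity of $\Phi_\#\rho$ and $\rho$ is then at least $\int_J\psi\cdot(\psi\circ\Phi)\sqrt{\Phi'}$. Therefore
$$2\Delta(\Phi)\le\int_J\big((\psi\circ\Phi)\sqrt{\Phi'}-\psi\big)^2+\int_{J^c}\rho+\int_{\Phi(J)^c}\rho.\tag{3}$$
Where $|\Phi-\tau|$ and $|\Phi'-1|$ are at most $1/2$, the first integrand is at most $Ce^{-c\tau^2}(|\Phi-\tau|+|\Phi'-1|)^2$.

(i) Apply (3) with $J=\{|\tau|<\xi^{-1/4}\}$. The first term is $O(\xi^2)$, and the others are Gaussian tails.

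(ii) Let $\ell:=|k_1|^{1/2}+|k_2|^{1/3}$ and $J=\{|s|>3\ell\}$. On $J$, we have $|\Phi-\tau|\le\ell/2$ and $|\Phi'-1|\le2\ell^2/s^2$. Thus $\Phi$ is injective on $J$, and $\Phi(J)\supset\{|s|>4\ell\}$. Each term in (3) is $O(\ell)$.

(iii) Only $\psi,|\psi'|\le1$ will be used, so we may take $\tau_0=0$. A point $r$ has two preimages, with $s_1+s_2=r$ and $s_1s_2=-k$. Label them so that $|s_1|\ge|s_2|$. Then
$$|s_1|\ge|r|,\qquad s_2^2\le\min\{k,k^2/r^2\}.$$
The image density is
$$\tilde\rho(r)=w_1\rho(s_1)+w_2\rho(s_2),\qquad w_j=\frac1{\Phi'(s_j)}=\frac{|s_j|}{|s_1|+|s_2|}.$$
Here $w_1+w_2=1$, which is Boole's identity, and $w_2\le k/s_1^2$. By convexity,
$$\big(\sqrt{\tilde\rho(r)}-\psi(r)\big)^2\le w_1s_2^2+w_2\min\{1,s_1^2\}\le2k\min\{1,r^{-2}\}.$$
This proves the first bound and shows that $|r|>R$ contributes $O(k/R)$.

We also have $|\tilde\rho(r)-\rho(r)|\le2(w_1|s_2|+w_2|s_1|)\le4|s_2|$ and $\int s_2^2\,dr\le4k^{3/2}$. Using $(\sqrt{\tilde\rho}-\sqrt\rho)^2\le(\tilde\rho-\rho)^2/\rho$ on $|r|\le R$ gives the second bound. ∎

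The remaining lemmas use only (2) and (A1), so they also apply to CoBA. Fix $t\ge2$, condition on $\mathcal G_{t-1}$, and write
$$\delta=\delta_t,\quad u=\frac{d_{t-1}}{\|d_{t-1}\|},\quad g_t=\tau u+z,\quad g_{t-1}=\tau_0u+\bar z,\quad s=\tau-\tau_0,$$
where $z,\bar z\perp u$. Put $\kappa=\|d_{t-1}\|/\|g_{t-1}\|^2$. Substitution in (2) gives $d_t=\Phi_z(\tau)u+z$, where
$$
\frac{\tau-\Phi_z(\tau)}{\delta}=
\begin{cases}
\kappa(\tau^2+\|z\|^2)&\text{FR},\\
\kappa(\tau s+\langle z,z-\bar z\rangle)&\text{PRP},\\
\tau+\langle z,z-\bar z\rangle/s&\text{HS},\\
\pm\big(\tau+\tau_0+(\tau_0^2+\|z\|^2)/s\big)&\pm\text{DY},\\[2pt]
(1-\lambda)\tau+\dfrac{\langle z,z-\bar z\rangle-\lambda\|z-\bar z\|^2}{s}-\dfrac{\lambda\tau_0\|z-\bar z\|^2}{s^2}&\text{HZ}.
\end{cases}\tag{4}
$$
As $\delta<1$, each $\Phi_z$ is a nonconstant rational function. Hence $d_t$ has a conditional density $q_t$. Let $h_t:=h(q_t,p_{x_t})$, and note that $h_1=0$.

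**Lemma A.3.** *For $0<r<1/a_\dagger$, we have $\mathbb E\|e_t\|^r\le C_r\delta_t^r$. For FR and PRP, the variables $W_t:=\|d_t\|(1+\|g_t\|)^2/\|g_t\|^2$ satisfy $\mathbb EW_t^2\le C$. In that case, $e_t$ and $e_t/\|g_t\|^2$ have $L^2$ norms at most $C\delta_t$.*

*Proof.* For HS, $\pm$DY, and HZ, (4) gives
$$\|e_t\|\le C\delta_t(1+\|g_t\|+\|g_{t-1}\|)^3(1+|s|^{-a_\dagger}).$$
Since $|s|^{-ra_\dagger}$ is locally integrable, (A1) gives the claim.

For FR and PRP,
$$\|e_t\|\le\delta_tW_{t-1}\|g_t\|(1+\|g_t\|),\qquad W_t\le(1+\delta_tW_{t-1})\frac{(1+\|g_t\|)^3}{\|g_t\|}.$$
Since $N\ge3$, the last factor has bounded conditional second moment. Thus $\|W_t\|_{L^2}\le C(1+t^{-a}\|W_{t-1}\|_{L^2})$ and $\|W_1\|_{L^2}\le C$, so these norms are bounded. The bounds on $e_t$ follow. ∎

**Lemma A.4.** $\mathbb Eh_t\le C\varphi(\delta_t)$.

*Proof.* As $h_t\le1$, we may assume that $\delta$ is small. Condition (A1) gives
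$$\sqrt{p_x}+\|\nabla\sqrt{p_x}\|\le Ce^{-c\|g\|^2},\qquad p_x\ge ce^{-C\|g\|^2}.\tag{5}$$
For the lower bound, a fixed ball has mass at least $1/2$ and so contains a point where $p_x\ge c$; integrate $\nabla\log p_x$ from that point.

With $\rho_z(\tau):=p_{x_t}(\tau u+z)$, we have
$$h_t=\int_{u^\perp}h\big((\Phi_z)_\#\rho_z,\rho_z\big)\,dz.$$
By (5), Lemma A.2 applies to each line, with an extra factor $Ce^{-c\|z\|^2}$ that we omit below. Put $B:=1+\|g_{t-1}\|+\|z\|$. Every power of $B$ is integrable against this factor, with bounded expectation.

For FR and PRP, part (i) with $\xi=C\delta\kappa B^2$ gives $h_t\le C\delta^2W_{t-1}^2$, and Lemma A.3 applies.

Otherwise, write $\Phi_z=A\circ S$. Here $A$ is the affine part of $\Phi_z$, whose slope lies in $[1/2,2]$, and $S$ is the identity plus the pole terms divided by this slope. The triangle inequality and part (i) give
$$\Delta(\Phi_z)\le2\Delta(S)+2\Delta(A)\le2\Delta(S)+C\delta^2B^2 .$$
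For HZ and $-$DY, part (ii) gives $\Delta(S)\le CB\varphi(\delta)$.

For HS and DY, we have $S(\tau)=\tau-k/s$ with $|k|\le C\delta B^2$. Suppose first that $k>0$. Let $R:=c_1\sqrt{\log(e/\delta)}$, with $c_1$ so small that (5) gives $p_x\ge c\delta^{1/4}$ on $\|g\|\le2R$. If $B\le R$, part (iii) gives $\Delta(S)\le C(\delta B^2/R+\delta^{5/4}B^3)$. If $B>R$, it gives $\Delta(S)\le C\delta B^3/R$. Both bounds are at most $CB^3\varphi(\delta)$.

The case $k<0$ occurs only for HS. Since $\langle z,z-\bar z\rangle\ge-\|\bar z\|^2/4$, part (ii) gives $\Delta(S)\le C\delta^{1/2}\|\bar z\|$. The vector $\bar z$ is the projection onto $u^\perp$ of both $g_{t-1}$ and $e_{t-1}$. Hölder's inequality and Lemma A.3 therefore give
$$\mathbb E\|\bar z\|\le\big(\mathbb E\|g_{t-1}\|^{3/2}\big)^{1/6}\big(\mathbb E\|e_{t-1}\|^{9/10}\big)^{5/6}\le C\delta^{3/4}.$$
This case contributes $O(\delta^{5/4})=O(\varphi(\delta))$. ∎

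For the lower bounds, define the events
$$E_t:=\{1\le\|d_{t-1}\|\le2\},\qquad\Xi_t:=\{\|e_{t-1}\|>\delta_t^{3/4}\},\qquad\Gamma_t:=E_t\setminus\Xi_t .$$
On $\Gamma_t$, we have $\|g_{t-1}\|\le3$, and both $\|\bar z\|$ and $|\tau_0-\|d_{t-1}\||$ are at most $\delta^{3/4}$.

**Lemma A.5.** *We have $\Pr(\Xi_t)\to0$. If $\omega_t\in[0,1]$ are deterministic and $\Omega_T:=\sum_{t\le T}\omega_t\to\infty$, then $\sum_{t\le T}\omega_t\mathbf 1_{\Gamma_t}\ge c\,\Omega_T$ with probability tending to one.*

*Proof.* The first claim follows from Lemma A.3 and Markov's inequality. For large $t$,
$$\mathbf 1_{\Gamma_t}\ge\mathbf 1\{5/4\le\|g_{t-1}\|\le7/4\}-\mathbf 1_{\Xi_t}.$$
By (5), the first indicator on the right has conditional mean at least $c$ given $\mathcal G_{t-2}$. The corresponding weighted martingale has variance at most $\Omega_T$. The weighted sum of the second indicator has mean $o(\Omega_T)$. ∎

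**Lemma A.6.** *Put $\varphi_t:=\varphi(\delta_t)$. Let $V_t:=1$ for FR and PRP, and $V_t:=\varphi_t$ otherwise. There is $\delta_0>0$ with the following property. If $\delta_t\le\delta_0$, there is a set $A_t\subset\mathbb R^N$, depending only on $d_{t-1}$ and $\delta_t$, such that $\pi_t:=\int_{A_t}p_{x_t}$ and $\tilde\pi_t:=\int_{A_t}q_t$ satisfy*
$$\pi_t\le CV_t\ \text{ always},\qquad\tilde\pi_t-\pi_t\ge c\sqrt{\varphi_tV_t}\ \text{ on }\Gamma_t .$$
*The set $A_t$ is empty off $E_t$.*

*Proof.* On $E_t$, let $A_t:=\{\tau u+z:4\le\|z\|\le5,\ \tau\in I_z\}$, with $I_z$ chosen below. We only consider $z$ in this annulus.

*FR and PRP.* Take $I_z=(-\infty,0]$. On $\Gamma_t$, we have $\kappa\ge1/9$, and both $\|g_t\|^2$ and $\langle g_t,y_t\rangle$ are at least $4$. Thus $\Phi_z(\tau)\le\tau-4\delta/9$ for all $\tau$, and (5) gives $\tilde\pi_t-\pi_t\ge c\delta$.

*HS and DY.* Take $I_z=(-\infty,-R]$, where $R=C_1\sqrt{\log(e/\delta)}\ge1$ and $C_1$ is so large that $\pi_t\le C\delta^2$. On $\Gamma_t$, the coefficient of $1/s$ in (4) is at least $12$. Thus $0<s<\delta/R$ implies $\Phi_z(\tau)\le11-12R\le-R$. Hence $\tilde\pi_t\ge c\delta/R$.

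*HZ and $-$DY.* Put, respectively,
$$\ell_z=(\delta\lambda\|d_{t-1}\|\|z\|^2)^{1/3},\qquad\ell_z=\big(\delta(\|d_{t-1}\|^2+\|z\|^2)\big)^{1/2}.$$
Take $I_z=\|d_{t-1}\|+\ell_z[1.8,2.3]$. As $\ell_z\asymp\varphi_t$, we have $\pi_t\le C\varphi_t$. On $\Gamma_t$, for $s=\ell_z\sigma$ with $\sigma\in[1,1.6]$, formula (4) gives, uniformly as $\delta\to0$,
$$\frac{\Phi_z(\tau)-\|d_{t-1}\|}{\ell_z}=\sigma+\sigma^{-a_\dagger}+o(1).$$
The main term lies in $[1.88,2.23]$. Therefore an interval of length $0.6\ell_z$ is mapped into $I_z$, whose length is $0.5\ell_z$. By (A1), $\rho_z=(1+o(1))\rho_z(\|d_{t-1}\|)$ on both intervals. Integrating over $z$ gives $\tilde\pi_t-\pi_t\ge c\varphi_t$. ∎

We can now prove the theorem.

*Proof of Theorem 3.1.* We will use $|\sqrt{\tilde\pi_t}-\sqrt{\pi_t}|\le\sqrt{2h_t}$.

(i) If $a>a_*$, then $\sum_t\varphi_t\le C\varphi(M)$. Lemmas A.1 and A.4 give absolute continuity and the upper bound.

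For the lower bound, keep only the first two inputs. Since $d_1=g_1$, this gives $h(\mathsf P,\mathsf Q)\ge\mathbb Eh_2$, and $\Pr(\Gamma_2)\ge c$. Lemma A.6 and $\varphi_2\le V_2$ imply that $h_2\ge c\varphi_2\ge c\varphi(M)$ on $\Gamma_2$.

(ii) Let sums range over those $2\le t\le T$ with $\delta_t\le\delta_0$. Then $\Lambda_T:=\sum\varphi_t\to\infty$. Consider
$$Z_T:=\sum\sqrt{\varphi_t/V_t}\,\big(\mathbf 1\{U_t\in A_t\}-\pi_t\big),$$
where $A_t$ is constructed from $U_{t-1}$. This is a function of the inputs alone. Under $\mathsf P$, it is a martingale with variance at most $C\Lambda_T$, so $Z_T/\Lambda_T\to0$ in probability.

When $U_t=d_t$, replacing $\pi_t$ by $\tilde\pi_t$ gives a martingale. Its variance is also at most $C\Lambda_T$, because $\mathbb E\tilde\pi_t\le\mathbb E(2\pi_t+4h_t)\le CV_t$. Moreover, $\tilde\pi_t-\pi_t\ge-2\sqrt{2h_t\pi_t}$. The remaining part of $Z_T$ is therefore at least
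$$c\sum\varphi_t\mathbf 1_{\Gamma_t}-C\sum\sqrt{\varphi_th_t}\,\mathbf 1_{\Xi_t}.$$
By the Cauchy–Schwarz inequality and Lemma A.4, the second sum has mean at most $C\sum\varphi_t\Pr(\Xi_t)^{1/2}=o(\Lambda_T)$. Lemma A.5 now gives $\mathsf Q(Z_T\ge c\Lambda_T)\to1$. Hence $\mathrm{TV}(\mathsf P,\mathsf Q)=1$. ∎

## Appendix B: Proof of Theorem 3.2

Constants may now depend on the parameters of AMSGrad. Write $\beta_1:=\beta_{11}$.

A discrepancy in $\hat v_t$ could persist for a very long time, so we construct inputs $g_t'$ that never create one. We correct the position when a gradient coordinate is small, and we correct $v_t$ when it is large. Primes denote the states of AMSGrad with these inputs.

Set $g_1':=g_1$. Let $\theta$ be the largest of $1,\frac12,\frac14,\dots$ with $\theta^2\le\min_i\hat v_{1,i}$, and put $\nu:=(1-\beta_1)\theta/48$. Fix smooth functions $\chi,\zeta:\mathbb R\to[0,1]$ such that

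- $\chi(g)=0$ for $|g|\le\theta/4$, and $\chi(g)=1$ for $|g|\ge\theta/2$;
- $\zeta(g)=1$ for $|g|\le\nu/2$, and $\zeta(g)=0$ for $|g|\ge\nu$.

We treat each coordinate separately and omit its index. Put $w_t:=\alpha_t/(\sqrt{\hat v_t}+\epsilon)$, which is nonincreasing. For $t\ge2$, define the $\mathcal G_{t-1}$-measurable discrepancies
$$X_t:=x_t'-x_t,\quad Z_t:=\frac{\beta_{1t}w_{t-1}}{1-\beta_{1t}}(m_{t-1}'-m_{t-1}),\quad D_t:=\frac{\beta_2}{1-\beta_2}(v_{t-1}-v_{t-1}').$$
The combination $X_t-Z_t$ is the usual momentum-corrected variable (see, e.g., [16]).

If $|X_t-Z_t|\ge2|Z_t|$, let $\sigma_t$ be $(X_t-Z_t)/(4w_{t-1})$ clipped to $[-\bar\sigma,\bar\sigma]$. Otherwise, let $\sigma_t:=0$. Define
$$g_t':=\Psi_t(g_t),\qquad\Psi_t(g):=g\sqrt{1+\chi(g)D_t/g^2}+\sigma_t\zeta(g),$$
where the first term is $g$ when $\chi(g)=0$.

We choose $\bar\sigma=\bar\sigma(\theta)\in(0,\nu]$ small enough to meet two requirements. First, $\bar D:=3\nu\bar\sigma/(1-\beta_2)\le\theta^2/32$. Second, whenever $|D_t|\le\bar D$,
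$$\sup_g\big(|\Psi_t(g)-g|+|\Psi_t'(g)-1|\big)\le C_\theta(|D_t|+|\sigma_t|)\le\tfrac12.\tag{6}$$

**Lemma B.1.** *For all $t\ge2$, we have $|D_t|\le\bar D$ and $\hat v_t'=\hat v_t$.*

*Proof.* We use induction, starting from $D_2=0$ and $\hat v_1'=\hat v_1$. By definition, $D_{t+1}=\beta_2(D_t+g_t^2-g_t'^2)$. Hence
$$|D_{t+1}|\le\begin{cases}\beta_2(1-\chi(g_t))|D_t|,&|g_t|\ge\nu,\\ \beta_2|D_t|+3\nu|g_t'-g_t|,&|g_t|<\nu.\end{cases}\tag{7}$$
In the second case $|g_t'-g_t|\le\bar\sigma$, so the bound $\bar D$ is preserved.

If $|g_t|\ge\theta/2$, then $g_t'^2=g_t^2+D_t$, and so $v_t'=v_t$. Otherwise, $g_t^2$ and $g_t'^2$ are both at most $\theta^2\le\hat v_{t-1}$, and neither running maximum changes. ∎

Next, we show that the discrepancies are repaid. Define a norm on $\mathbb R^2$ and a potential by
$$n(X,Z):=\max\{|X-Z|,|Z|\}+|Z|,\qquad\mathcal V_t:=n(X_t,Z_t)+\frac8\theta w_{t-1}|D_t| .$$
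Then $|X_t|\le\mathcal V_t$ and $\mathcal V_2=0$.

**Lemma B.2.** *With $I_t:=\mathbf 1\{|g_t|\le\nu/2\}$,*
$$\mathcal V_{t+1}\le\mathcal V_t-c_\theta I_t\min\{\mathcal V_t,w_{t-1}\}+2w_t|e_t| .$$

*Proof.* Multiplying either argument of $n$ by $k\in[0,1]$ does not increase $n$. This follows from $|kX-Z|\le\max\{|X-Z|,|Z|\}$ and $|X-kZ|\le|X-Z|+(1-k)|Z|$.

Write $X=X_t$, $Z=Z_t$, $\beta=\beta_{1t}$, $\varrho=w_t/w_{t-1}$, and $J=w_t(g_t'-g_t)$. Then
$$w_t(m_t'-m_t)=(1-\beta)(\varrho Z+J+w_te_t).$$
By Lemma B.1, both runs use the same $w_t$. Projection only shrinks the position gap, and $\beta_{1,t+1}\le\beta$ only shrinks $Z_{t+1}$. Since $n(-(1-\beta)y,\beta y)\le2|y|$ for all $y$, we obtain
$$n(X_{t+1},Z_{t+1})\le F(J)+2w_t|e_t|,$$
where
$$F(J):=n\big(X-(1-\beta)(\varrho Z+J),\ \beta(\varrho Z+J)\big).$$
The difference of these two arguments is $X-\varrho Z-J$. It follows that
$$F(0)\le n(X,Z)-(1-\beta)\varrho|Z|,\qquad F(J)\le F(0)+2|J|.\tag{8}$$

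Suppose that $|g_t|\ge\nu$. Then $|J|\le4w_t\chi(g_t)|D_t|/\theta$. By (7), the last term of $\mathcal V_t$ decreases by at least $2|J|$. The claim follows from (8).

Suppose that $|g_t|<\nu$. If $J\ne0$, then $J$ has the sign of $X-Z$, with $|J|\le|X-Z|/4$ and $|Z|\le|X-Z|/2$. In this case, both $|X-\varrho Z-J|$ and $\beta|\varrho Z+J|$ are at most $|X-Z|-|J|+(1-\varrho)|Z|$. Hence
$$F(J)\le n(X,Z)-(1-\beta)(|J|+\varrho|Z|).$$
By (8), this also holds for $J=0$. Using (7) and $24\nu/\theta=(1-\beta_1)/2$, we get
$$\mathcal V_{t+1}\le\mathcal V_t-(1-\beta_1)\Big(\frac{|J|}2+\varrho|Z|\Big)-(1-\beta_2)\frac8\theta w_{t-1}|D_t|+2w_t|e_t| .$$

If $I_t=1$, then $\hat v_t=\hat v_{t-1}$, so $\varrho\ge1/2$. Moreover, either $n(X,Z)\le3|Z|$, or $|J|=\varrho\min\{|X-Z|/4,\bar\sigma w_{t-1}\}$. In both cases, the subtracted terms total at least $c_\theta\min\{\mathcal V_t,w_{t-1}\}$. ∎

We now prove the three parts of the theorem.

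*Proof of Theorem 3.2(i).* Choose $0<r<1/a_\dagger$ and $\eta>0$ with $r(a-\eta)>1$ and $b+\eta<1$. Put $k_t:=t^\eta\|e_t\|$ and $S:=\sum_tk_t^2$. Since $r<2$, Lemma A.3 gives
$$\mathbb ES^{r/2}\le\sum_t\mathbb Ek_t^r\le CM^r.\tag{9}$$

For $L\ge1$, let $T_L$ be the first $t$ at which $\|g_t\|>Lt^\eta$ or $\sum_{j\le t}k_j^2>L$. If $\theta<1/L$, put $T_L:=1$ instead. By (A1) and (9),
$$\Pr(T_L<\infty)\to0\quad(L\to\infty),\tag{10}$$
uniformly in $M$ and in the problem. Fix $L$, and allow constants to depend on it.

Let $Y_t:=t^{b+\eta}\mathcal V_t$, $\mu_t:=\min\{Y_t,1\}$, and $S_L:=\min\{S,L\}$. Choose $q<1$ larger than both $1/2$ and $b+\eta$. On $\{t\le T_L\}$, we have $w_{t-1}\ge ct^{-b-\eta}$. On the same event, Lemma B.2 and the Cauchy–Schwarz inequality give
$$Y_t\le C\sum_{j<t}(t/j)^qk_j\le Ct^q\sqrt{S_L}.\tag{11}$$
In particular, $Y_t/t\le Ct^{q-1}\mu_t$. Since $(1+1/t)^{b+\eta}\le1+1/t$, Lemma B.2 gives $Y_{t+1}\le Y_t+\Delta_t$ on $\{t<T_L\}$, where
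$$\Delta_t:=(Ct^{q-1}-c_1I_t)\mu_t+Ck_t\mathbf 1\{t<T_L\}$$
and $0<c_1\le1/3$.

The function $H(y):=\int_0^y\min\{z,1\}\,dz$ is increasing and satisfies
$$H(Y_t+\Delta_t)\le H(Y_t)+\mu_t\Delta_t+\Delta_t^2/2.$$
By (5), $\mathbb E[I_t\mid\mathcal G_{t-1}]\ge c$ on $\{t\le T_L\}$. Young's inequality therefore gives, for all $t$ beyond some constant $t_0$,
$$\mathbb E[H(Y_{t+1});\,t<T_L]\le\mathbb E[H(Y_t);\,t\le T_L]-c\,\mathbb E[\mu_t^2;\,t\le T_L]+C\,\mathbb E[k_t^2;\,t<T_L].$$
Summing, and using (11) for the initial terms, we obtain
$$\sum_{t\ge2}\mathbb E[\mu_t^2;\,t\le T_L]\le C\,\mathbb ES_L\le C_LM^r.\tag{12}$$
Together with (10), this shows that $Y_t\to0$ almost surely and that $\sup_tY_t\to0$ in probability as $M\to0$. Since $|X_t|/\alpha_t\le Y_t/\alpha$ in every coordinate, both assertions about distances follow.

It remains to study the law $\mathsf P'$ of $(g_t')$. After time $T_L$, replace the inputs by fresh samples from $p_{x_t'}$, and call the resulting law $\mathsf P^L$. Then $\mathrm{TV}(\mathsf P',\mathsf P^L)\le\Pr(T_L<\infty)$.

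For $2\le t\le T_L$, the conditional law $q_t'$ of $g_t'$ is the image of $p_{x_t}$ under the coordinate maps $\Psi_t$. These are diffeomorphisms by (6). In each coordinate,
$$|D_t|+|\sigma_t|+|X_t|\le CY_t.$$
Apply Lemma A.2(i) along one coordinate direction at a time, and then use the triangle inequality and (A2). As $h\le1$, this gives
$$h(q_t',p_{x_t'})\le C\sum_{i=1}^N\mu_{t,i}^2 .$$
At all other times, the conditional Hellinger distance is zero. Lemma A.1 and (12) yield $\mathsf P^L\ll\mathsf P$ and $h(\mathsf P^L,\mathsf P)\le C_LM^r$.

Letting $L\to\infty$ proves $\mathsf P'\ll\mathsf P$. Letting first $M\to0$ and then $L\to\infty$ proves $\mathrm{TV}(\mathsf P',\mathsf P)\to0$. ∎

*Proof of Theorem 3.2(ii).* For arbitrary inputs, AMSGrad satisfies
$$|m_{t,i}'|\le\max_{j\le t}|U_{j,i}|\le\sqrt{\hat v_{t,i}'/(1-\beta_2)}.$$
Hence $\|x_{t+1}'-x_t'\|\le C\alpha_t$. It suffices to show that $\|x_{t+1}-x_t\|/\alpha_t$ is almost surely unbounded.

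Let $t$ be large, and work on $\Gamma_t$. By (4), the conditions $4\le\|z\|\le5$ and $0<s<(\delta_t/\log t)^{1/a_\dagger}$ imply $\|d_t\|\ge c\log t$. Since $a\le a_\dagger$, (5) gives
$$\Pr(\|d_t\|\ge c\log t\mid\mathcal G_{t-1})\ge\frac{c_M\mathbf 1_{\Gamma_t}}{t\log t}.$$
By Lemma A.5, the right-hand side almost surely has infinite sum. The conditional Borel–Cantelli lemma gives $\|d_t\|\ge c\log t$ infinitely often.

At these times $\max\{\|m_t\|,\|m_{t-1}\|\}\ge c\log t$, because $(1-\beta_{1t})d_t=m_t-\beta_{1t}m_{t-1}$. On the other hand, (A1) gives $\hat v_{t,i}=O(\log t)$ almost surely. The normalized steps are therefore unbounded. ∎

*Proof of Theorem 3.2(iii).* Take $\mathcal F=\mathbb R^N$, $\alpha_t=1$, and $\beta_{1t}=0$. Let $\mathbf e$ be the first coordinate vector, and let every $p_x$ be the centered density
$$\tfrac23\,\mathcal N(\mathbf e,\sigma_0^2I)+\tfrac13\,\mathcal N(-2\mathbf e,\sigma_0^2I).$$
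The number $\mu:=\mathbb E[\langle g,\mathbf e\rangle/\|g\|^2]$ tends to $1/2$ as $\sigma_0\to0$. Fix $\sigma_0$ with $\mu>0$. The Gaussian tails give $H_t:=\sqrt{\hat v_{t,1}}+\epsilon\asymp\sqrt{\log t}$ almost surely. Consider
$$S_T(x):=\sum_{t=2}^Tt^{-1/2}(x_{t+1,1}-x_{t,1}).$$

For an ordinary AMSGrad run, $S_T=-\sum t^{-1/2}g_{t,1}/H_t$. Replacing $H_t$ by $H_{t-1}$ changes this by a bounded amount, since $1/H_t$ is monotone and $t^{-1/2}g_t$ is bounded. The result is a martingale with conditional variances $O(1/(t\log t))$. The martingale strong law gives $S_T=o(\sqrt{\log T})$ almost surely. If the first assertion of (i) held, absolute continuity and summation by parts would give the same estimate for CoBA.

For CoBA, however, $S_T$ contains the additional term $\sum t^{-1/2}e_{t,1}/H_t$. For any adapted $\xi_t$ with $\sum\mathbb E\xi_t^2<\infty$, the partial sums of $\xi_t/H_t$ and of $\mathbb E[\xi_t\mid\mathcal G_{t-1}]/H_{t-1}$ differ by an almost surely bounded amount. This follows from the same monotonicity argument and $L^2$ martingale convergence.

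Since $\mathbb Eg=0$, both FR and PRP satisfy
$$\mathbb E[e_t\mid\mathcal G_{t-1}]=\delta_t\,\mathbb E\|g\|^2\,\frac{g_{t-1}-e_{t-1}}{\|g_{t-1}\|^2}.$$
By Lemma A.3, we may apply the preceding observation first to $t^{-1/2}e_{t,1}$ and then to $t^{-1/2}\delta_tg_{t-1,1}/\|g_{t-1}\|^2$. This gives
$$\sum_{t=2}^T\frac{e_{t,1}}{\sqrt t\,H_t}=\mu\,\mathbb E\|g\|^2\sum_{t=2}^T\frac{\delta_t}{\sqrt t\,H_{t-2}}+R_T+O(1),\qquad\mathbb E|R_T|\le C\sum_{t\le T}t^{-1/2-2a}.$$
The main term is of order $\sum_{t=2}^Tt^{-1/2-a}/\sqrt{\log t}$. For $a\le1/2$, this sum is at least $c\sqrt{\log T}$, and $R_T$ is negligible against it in probability. This contradicts $S_T=o(\sqrt{\log T})$. ∎
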